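\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\autB}{\mathcal{B}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PTIME}{\textsc{PTime}}
\newcommand{\NP}{\textsc{NP}}
\newcommand{\coNP}{\textsc{coNP}}
\newcommand{\cost}{\mathbf{c}}
\newcommand{\podwa}{\Lambda}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\mone}{\bar{1}}

\title{Deterministic Weighted Automata under Partial Observability: Elementary Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A partially-observable deterministic weighted automaton adds up integer weights along a word and reports only which of finitely many intervals contains the sum.
Michaliszyn and Otop proved that equivalence of such automata is \coNP-complete, and decidable in polynomial time when weights and interval endpoints are written in unary.
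Their upper bounds rest on results for integer vector addition systems, which in turn rest on integer programming.
We derive both bounds from one word-shortening lemma, whose proof needs only the pigeonhole principle.
We also give short proofs of their two other theorems: minimizing the number of states may force exponential weights, and minimization by merging is \NP-complete for unary automata whose weight bound may not grow.
\end{abstract}

\section{Introduction}
A quantitative specification assigns a number, such as a cost or a delay, to each behaviour of a system.
Weighted automata are a standard way to write such specifications, and active learning in the style of Angluin~\cite{Lstar} is a way to obtain them from a user's answers.
A user, however, may be able to say that a delay is tolerable without being able to say how long it is.

Michaliszyn and Otop~\cite{MO} proposed a model for this situation and identified obstacles to learning it.
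Their central theorem gives the complexity of equivalence, the test by which a learner's hypothesis is judged.
In this paper, we show that this theorem, and the two that accompany it, have short direct proofs.

\subsection{The framework}
A partially-observable deterministic weighted automaton (PODWA) is a deterministic automaton with integer weights, together with a partition of $\Z$ into finitely many numbered intervals.
On a word, it outputs the number of the interval that contains the total weight.
Two PODWA are equivalent if their outputs agree on all non-empty words.
Since the totals themselves may differ and are unbounded, the difficulty is to bound the length of a word on which the outputs disagree.

\subsection{Results}
We prove the three theorems of~\cite{MO}, under the same numbers:
\begin{itemize}
\item equivalence of PODWA is \coNP-complete, and it is in \PTIME{} if weights and interval endpoints are unary (Theorem~\ref{t:eq});
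\item for each $n>1$, some PODWA with $2n$ states and weights $-1,0,1$ has the property that all equivalent state-minimal PODWA with the same intervals share one transition structure and have a weight of absolute value at least $2^{n-2}$ (Theorem~\ref{t:exp});
\item minimization of unary PODWA by merging states, without raising the largest absolute weight, is \NP-complete (Theorem~\ref{t:merge}).
\end{itemize}

The main contribution is the proof of the upper bounds in Theorem~\ref{t:eq}.
We cut a run of the two automata into a short skeleton and short cycles.
We then group the pieces into small parts of sum zero, one coordinate at a time, and keep only the part containing the skeleton.
No system of equations is solved, and there is no case analysis on intervals or on the directions of cycles.

Theorems~\ref{t:exp} and~\ref{t:merge} share a two-line exchange argument.
For Theorem~\ref{t:exp} we use a different family of automata, with two intervals in place of three, for which this argument replaces the structural analysis in the appendix of~\cite{MO}.
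The only facts used without proof are Euler's theorem on walks and the \NP-hardness of subset sum and $3$-colourability~\cite{GJ}.

\subsection{Related work}
The proof in~\cite{MO} reduces inequivalence to reachability in two-dimensional integer vector addition systems with states, and then cites Blondin et al.~\cite{BFGHM}.
They handle the unary case with linear path schemes and bounds on solutions of linear Diophantine systems.
The most direct arguments we know for integer reachability (\cite[Theorem~28]{CGOSZ} and \cite[Lemma~6.11]{CFF}) split a run into a skeleton and cycles, and then also invoke a small-solution theorem.
We keep this standard splitting and dispense with that theorem, making no attempt to optimize the resulting polynomial.
Certifying a long walk by its edge multiplicities is also standard~\cite{SSMH,HH}.

The zero-sum facts we use are known, and we prove them in full.
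The one-dimensional bound goes back to Lambert~\cite{Lambert}; the greedy proof can be found in~\cite{PT}, along with sharper bounds in higher dimensions based on the Steinitz lemma.
Treating constraints one after another is how Graver bases of stacked matrices are bounded~\cite[Lemma~3.6]{HKW}.

Both of our hardness reductions are streamlined versions of those in~\cite{MO}, where the idea of a chain with doubling weights also appears.
The exchange argument and the exponential growth of weights in a lexicographic comparison are classical in threshold logic~\cite{Muroga,MK}.

\section{Preliminaries}
For a statement $P$, we write $[P]$ for $1$ if $P$ holds and $0$ otherwise.

\emph{Automata.}
A \emph{deterministic weighted automaton} (DWA) $\aut$ has a finite alphabet $\Sigma$, a finite set of states $Q$, an initial state $q_0$, and functions $\delta\colon Q\times\Sigma\to Q$ and $\cost\colon Q\times\Sigma\to\Z$, given as tables, which specify the target and the weight of each transition.
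The \emph{value} $\aut(w)$ of a word $w$ is the total weight of the transitions taken when $w$ is read from $q_0$.
We say that $w$ \emph{leads to} the state in which this run ends.

\emph{Walks.}
A \emph{walk} in a directed multigraph may repeat vertices and edges, and its \emph{length} is its number of edges.
A \emph{cycle} is a non-empty closed walk.
We use Euler's theorem in the following form.
Given a natural number $m(e)$ for each edge $e$, there is a walk from $p$ to $q$ using each $e$ exactly $m(e)$ times if and only if
\begin{enumerate}
\item at every vertex $v$, the sum of $m$ over outgoing edges minus its sum over incoming edges is $[v=p]-[v=q]$, and
\item every edge with positive $m$ is reachable from $p$ along edges with positive $m$.
\end{enumerate}

\section{The framework}
The definitions are those of~\cite{MO}.
A \emph{PODWA} is a pair $\podwa=(\aut,S)$, where $\aut$ is a DWA and $S$ is a partition of $\Z$ into finitely many intervals, numbered $0,1,\dots$ from left to right.
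The \emph{observation} of a non-empty word $w$ is the number of the interval containing $\aut(w)$.
Two PODWA over one alphabet, possibly with different intervals, are \emph{equivalent} if they give the same observation to every non-empty word.
Numbers are encoded in base two, except in \emph{unary} PODWA, whose weights and interval endpoints are encoded in unary.

A PODWA is \emph{binary} if its intervals are $(-\infty,0]$ and $(0,+\infty)$; this term does not refer to the encoding.
It \emph{accepts} the non-empty words of positive value and \emph{rejects} the other non-empty words.
The following exchange argument will be our tool for telling states apart.

\begin{lemma}\label{l:swap}
If a binary PODWA accepts $ux$ and $vy$ and rejects $uy$ and $vx$, then the words $u$ and $v$ lead to different states.
\end{lemma}
\begin{proof}
Otherwise its DWA $\aut$ satisfies $\aut(ux)+\aut(vy)=\aut(uy)+\aut(vx)$.
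The left side is positive and the right side is not.
\qed
\end{proof}

\section{Obstacles to active learning}
We treat equivalence first, and then the two difficulties that arise in reducing the number of states.

\subsection{Equivalence}
The \emph{equivalence problem} is to decide whether two given PODWA are equivalent.
We begin with the lower bound.

\begin{lemma}\label{l:hard}
Equivalence is \coNP-hard, already for binary PODWA over two letters.
\end{lemma}
\begin{proof}
Let $a_1,\dots,a_k$ and $T$ be an instance of subset sum, with $k\geq1$.
Take states $q_0,\dots,q_k$, let the letter $x\in\set{0,1}$ move from $q_{j-1}$ to $q_j$ with weight $xa_j$, and give $q_k$ loops of weight $0$.
Obtain $\aut_1$ by subtracting $T$ from both weights leaving $q_0$, and $\aut_2$ by subtracting $T-1$ instead.
On non-empty words, the values of $\aut_1$ are exactly the subset sums minus $T$, and $\aut_2(w)=\aut_1(w)+1$.
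The two binary PODWA disagree on $w$ exactly when $\aut_1(w)=0$.
Hence they are equivalent if and only if no subset sums to $T$.
\qed
\end{proof}

For the upper bounds, we first show that a zero sum of small terms splits into short zero sums.

\begin{lemma}\label{l:zero}
Let $C$ be a positive integer.
\begin{enumerate}
\item[(a)] A finite multiset of integers from $[-C,C]$ with sum zero can be partitioned into zero-sum parts of size at most $2C$.
\item[(b)] A finite multiset of integer vectors from $[-C,C]^2$ with sum zero can be partitioned into zero-sum parts of size at most $8C^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) List the $m$ elements one by one, choosing a negative element if the sum so far is positive, and a non-negative element otherwise.
Such a choice exists because the total is zero.
The partial sums $s_0=0,s_1,\dots,s_{m-1}$ all lie in $(-C,C]$.
If $m>2C$, two of them coincide, and the elements listed between them form a non-empty proper part of sum zero.
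Apply induction to this part and to its complement.

(b) By (a), we can form groups of at most $2C$ vectors whose first coordinates sum to zero.
In each group, the second coordinates sum to an integer in $[-2C^2,2C^2]$, and these integers have total zero.
Applying (a) to them collects the groups into zero-sum parts of at most $4C^2$ groups each.
\qed
\end{proof}

Fix PODWA $\podwa_1=(\aut_1,S_1)$ and $\podwa_2=(\aut_2,S_2)$.
Their \emph{product} is the multigraph on $Q_1\times Q_2$ that has, for each vertex $(p,q)$ and letter $a$, an edge to $(\delta_1(p,a),\delta_2(q,a))$ of weight $(\cost_1(p,a),\cost_2(q,a))$.
Words $w$ correspond to walks $\pi$ from the pair of initial states, and the total weight $\wt(\pi)$ is $(\aut_1(w),\aut_2(w))$.
Let $N=|Q_1|\cdot|Q_2|$, and let $M$ be one more than the largest absolute value of a weight or a finite interval endpoint in $\podwa_1,\podwa_2$.
Put
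\[
C=(N^2+1)M \qquad\text{and}\qquad L=N^2+8NC^3 .
\]

\begin{lemma}\label{l:short}
For every non-empty word $w$ there is a non-empty word $w'$ of length at most $L$ such that, for $i=1,2$, the words $w$ and $w'$ have the same observation in $\podwa_i$.
\end{lemma}
\begin{proof}
\emph{Cutting out cycles.}
Start with the walk of $w$.
While the walk is longer than $N^2$, divide its first $N^2$ steps into $N$ blocks of $N$ steps.
At most $N-1$ steps enter a vertex not visited before, so some block has no such step.
This block repeats a vertex, and hence contains a cycle of length at most $N$.
Cut this cycle out; the walk stays non-empty and its set of vertices does not change.

We end with a non-empty walk $\rho$ of length at most $N^2$, the \emph{skeleton}.
It visits the starting vertex of every removed cycle, so any selection of these cycles can be inserted into it.

\emph{Choosing the cycles to put back.}
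Let $z=(\aut_1(w),\aut_2(w))$, and define $t\in\Z^2$ by $t_i=\max(-M,\min(M,z_i))$.
By the choice of $M$, all integers between $t_i$ and $z_i$, inclusive, lie in one interval of $S_i$.
Consider the multiset consisting of
\begin{itemize}
\item the vector $\wt(\rho)-t$,
\item the weights of the removed cycles, which sum to $z-\wt(\rho)$, and
\item $|t_1-z_1|+|t_2-z_2|$ vectors of the form $(\pm1,0)$ or $(0,\pm1)$, which sum to $t-z$.
\end{itemize}
Its elements lie in $[-C,C]^2$ and sum to zero.
Partition it by Lemma~\ref{l:zero}(b), and take the part containing the first element, $\wt(\rho)-t$.
Insert the cycles of this part into $\rho$.
The result is the walk of a non-empty word $w'$ of length at most $N^2+8C^3\cdot N=L$.

Since the part sums to zero, this walk has weight $t-r$, where $r$ is the sum of the vectors of the third kind in the part.
Each $r_i$ lies between $0$ and $t_i-z_i$.
So $\aut_i(w')=t_i-r_i$ lies between $t_i$ and $z_i$, and thus in the same interval as $\aut_i(w)$.
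\qed
\end{proof}

\begin{theorem}[\cite{MO}]\label{t:eq}
Equivalence of PODWA is \coNP-complete. Equivalence of unary PODWA is in \PTIME.
\end{theorem}
\begin{proof}
Hardness is Lemma~\ref{l:hard}.
By Lemma~\ref{l:short}, two inequivalent PODWA disagree on a non-empty word of length at most $L$.

In general, $L$ has polynomially many bits.
To certify inequivalence, give the last vertex of the walk of such a word and, in base two, the number $m(e)\leq L$ of times it uses each edge $e$.
The verifier checks that $m$ is not identically zero, that Euler's conditions hold, and that the two coordinates of $\sum_e m(e)\wt(e)$ lie in differently numbered intervals of $S_1$ and $S_2$.
This takes polynomial time, and by Euler's theorem every accepted certificate comes from a non-empty word on which the PODWA disagree.

For unary PODWA, $M$ and $L$ are themselves polynomial.
For $\ell=1,\dots,L$ in turn, compute the set of pairs (last vertex, total weight) of the walks of words of length $\ell$.
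Each set has at most $N(2LM+1)^2$ elements and is obtained from the previous one by following one edge.
The PODWA are equivalent if and only if none of the weights found yields two different observations.
\qed
\end{proof}

\subsection{Unary weights}
Small weights make equivalence tractable, but they need not survive minimization.
We choose a language for which Lemma~\ref{l:swap} forces a minimal automaton to spend all its states on counting letters.
Its weights must then carry out a lexicographic comparison.

\begin{theorem}[cf.~\cite{MO}]\label{t:exp}
For every $n>1$ there is a binary PODWA $\podwa_n=(\aut_n,S)$ with three letters, $2n$ states and weights $-1,0,1$ such that every equivalent PODWA $(\autB,S)$ with the least number of states has a weight of absolute value at least $2^{n-2}$.
Moreover, all such $\autB$ are isomorphic once weights are ignored.
\end{theorem}
\begin{proof}
The letters are the digits $1$, $0$ and $\mone=-1$.
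For $w=x_1\dots x_m$ let
\[
D(w)=\sum_{j\leq\min(m,n)}2^{j-1}x_j
\qquad\text{and}\qquad
T(w)=-\sum_{n<j\leq m}x_j .
\]
Note that $|D(w)|<2^n$, and that $D(w)>0$ exactly when the last non-zero digit in positions $1,\dots,n$ exists and is $1$.

The automaton $\aut_n$ computes $T(w)+[D(w)>0]$.
Until it has read $n$ letters, it stores the position and the bit $[D>0]$, and the weight of a transition is the change of this bit.
The $n$th letter takes it to a last state, where each digit $x$ loops with weight $-x$.
This uses $1+2(n-1)+1=2n$ states.

The value $2^nT(w)+D(w)$ is positive for the same words.
It is computed by a chain $p_0,\dots,p_n$ in which $x$ moves from $p_{j-1}$ to $p_j$ with weight $2^{j-1}x$ and loops at $p_n$ with weight $-2^nx$.
So a minimal $\autB$ has at most $n+1$ states.

\emph{The structure of $\autB$.}
Let $|u|<|v|\leq n$, and put $x=1^{n-|u|}$ and $y=\mone^{\,n+1-|v|}$.
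The words $ux$ and $uy$ have length at most $n$ and end in $1$ and $\mone$, so $ux$ is accepted and $uy$ is rejected.
Also $T(vx)<0<T(vy)$, so $vx$ is rejected and $vy$ is accepted.
By Lemma~\ref{l:swap}, $u$ and $v$ lead to different states of $\autB$.
Thus the lengths $0,\dots,n$ occupy disjoint sets of states.
As there are at most $n+1$ states, they can be named $p_0,\dots,p_n$ so that all words of length $j\leq n$ lead to $p_j$.

\emph{The weights of $\autB$.}
For $1\leq j\leq n$, let $d_j=\cost(p_{j-1},1)-\cost(p_{j-1},\mone)$ in $\autB$.
The word $\mone^{\,j-1}1$ is accepted and $1^{j-1}\mone$ is rejected.
Subtracting their values gives $d_j\geq 1+d_1+\dots+d_{j-1}$, so $d_j\geq2^{j-1}$ by induction.
Hence one of the two weights defining $d_n$ has absolute value at least $2^{n-2}$.

For the last claim, it remains to see that $p_n$ has only loops.
Let $v$ be one of $1^{n}1$, $0^{n}0$, $0^n\mone$; then $\aut_n(v)\in\set{0,1}$.
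For any $u$ with $|u|<n$, put $x=1^{n-|u|}$ and $y=\mone$.
Again $ux,vy$ are accepted and $uy,vx$ are rejected.
By Lemma~\ref{l:swap}, $v$ leads to none of $p_0,\dots,p_{n-1}$, so its last letter loops at $p_n$.
\qed
\end{proof}

\subsection{Minimization}
A DWA $\autB$ is obtained from $\aut$ by \emph{merging} if some map $f$ from the reachable states of $\aut$ onto the states of $\autB$ satisfies $f(\delta_{\aut}(q,a))=\delta_{\autB}(f(q),a)$ for all reachable $q$ and all letters $a$.\footnote{This is the homomorphism condition used in the proof in~\cite{MO}. The definition there is phrased with ``if and only if'', whose converse direction, read literally, would forbid identifying any two states.}
The weights of $\autB$ may be chosen afresh.
An instance of \emph{unary $O$-minimization by merging} consists of a unary PODWA $(\aut,S)$ and a number $k>0$.
The question is whether merging can produce a DWA $\autB$ with at most $k$ states such that $(\autB,S)$ is equivalent to $(\aut,S)$ and the largest absolute weight of $\autB$ is at most that of $\aut$.

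In the reduction below, a single formula defines both the instance and its merged versions.

\begin{theorem}[\cite{MO}]\label{t:merge}
Unary $O$-minimization by merging is \NP-complete.
\end{theorem}
\begin{proof}
For membership in \NP, guess $\autB$ and $f$, which have polynomial size, and test equivalence by Theorem~\ref{t:eq}.

For hardness, we reduce from $3$-colourability.
Let $G$ be a simple graph with vertex set $V$, edges $e_1,\dots,e_m$ ($m\geq1$) and no isolated vertices.
The letters are the pairs $(i,v)$ with $v\in e_i$, and all PODWA are binary.
For a proper colouring $\chi$ of $G$, with any number of colours, define a DWA $\aut_\chi$ whose states are $q_0$, a sink $s$, and the colours used.
The letter $(i,v)$
\begin{itemize}
\item moves from $q_0$ to $\chi(v)$ with weight $-i$,
\item moves from each colour $\kappa$ to $s$ with weight $i+[\chi(v)=\kappa]$, and
\item loops at $s$ with weight $0$.
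\end{itemize}
One-letter words are rejected.
A word starting with $(i,u)(j,v)$ has value $j-i+[\chi(u)=\chi(v)]$.
As $\chi$ is proper, this is positive exactly when $j>i$ or $(i,u)=(j,v)$.
So all $\aut_\chi$ accept the same words, and all have largest absolute weight $m+1$.

The instance is $\aut_{\mathrm{id}}$, in which every vertex is its own colour, with $k=5$.
If $\chi$ is a proper $3$-colouring, then $\aut_\chi$ is a solution: merge by $\chi$, keeping $q_0$ and $s$.

Conversely, let $\autB$ and $f$ be a solution.
Take any edge $e_i=\set{u,v}$, and put $x=(i,u)$ and $y=(i,v)$.
The words $xx,yy$ are accepted and $xy,yx$ are rejected, so by Lemma~\ref{l:swap} the words $x$ and $y$ lead to different states of $\autB$.
If $f$ sent a state other than $q_0$ to the initial state of $\autB$, both would lead to $f(s)$.
As $f$ is onto, it sends $q_0$, and only $q_0$, to the initial state.
Hence $x$ and $y$ lead to $f(u)$ and $f(v)$, and $f(u)\neq f(v)$.

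All transitions from $f(s)$ are loops.
They have weight $0$, since repeating a negative loop after $xx$, or a positive loop after $xy$, would change the observation.
At $f(u)$, the letters $x$ and $y$ have different weights, because $xx$ is accepted and $xy$ is not.
So $f(u)\neq f(s)$.
Every vertex lies on an edge, so $f$ properly colours $V$ while avoiding the two distinct states $f(q_0)$ and $f(s)$.
It therefore uses at most three colours.
\qed
\end{proof}

\section{Conclusions}
Both upper bounds for PODWA equivalence follow from one fact: every pair of observations that occurs does so on a word of length polynomial in the numbers of states and in the magnitudes of the weights and endpoints.
We proved this by applying the pigeonhole principle to the vertices of a walk and then to each of the two running sums.
The two negative results on minimization follow from exchanging suffixes between words that lead to the same state.
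We have not addressed the question, raised in~\cite{MO}, of whether a stricter notion of equivalence permits active learning in polynomial time.

\end{document}
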